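# Combining Optimistic and Pessimistic Budgets on Matroids: An FPTAS for a Fixed Number of Pessimistic Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum cost matroid base problem, for example the minimum spanning tree problem, with uncertain costs. The elements are partitioned into regions. In each region, arbitrarily many optimistic and pessimistic budgets are aggregated into a vector of rank weights. We assume that all weight vectors are unimodal and that at most $q$ regions are not purely optimistic. For every fixed $q$ we give an exact pseudopolynomial algorithm and a fully polynomial time approximation scheme (FPTAS). The algorithms guess one price per region and recover all other prices by a maximum principle. The exponent of the running time is linear in $q$, which is necessary under the Exponential Time Hypothesis.

**Keywords:** Robustness · Budgeted uncertainty · Matroids · Concave minimization

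## 1 Introduction

This paper concerns the problem

$$\min\ \tilde{\mathbf c}^T\mathbf x\quad\text{s.t.}\quad \mathbf x\in\mathbb X\subseteq\{0,1\}^n,$$

where $\mathbb X$ consists of the characteristic vectors of the bases of a matroid on $[n]=\{1,\dots,n\}$. The matroid has rank $\rho$ and is given by an independence oracle. The cost of element $j$ has a nominal value $\hat c_j\ge0$ and a maximal deviation $\Delta_j\ge0$. All data are rational. The elements are partitioned into *regions* $E_1,\dots,E_m$ of sizes $n_1,\dots,n_m$, which represent separate sources of uncertainty.

For a budget $\Gamma$, let $\Phi_{i\Gamma}=\{\boldsymbol\delta\in\{0,1\}^{E_i}:\sum_j\delta_j=\Gamma\}$ and

$$P_{i\Gamma}(\mathbf x)=\max_{\boldsymbol\delta\in\Phi_{i\Gamma}}\sum_{j\in E_i}\delta_j\Delta_jx_j,\qquad O_{i\Gamma}(\mathbf x)=\min_{\boldsymbol\delta\in\Phi_{i\Gamma}}\sum_{j\in E_i}\delta_j\Delta_jx_j .$$

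The first quantity is the pessimistic protection of Bertsimas and Sim [1]. The second is the optimistic protection of Guillaume, Kasperski and Zieliński [8]. The authors of [8] note that optimism alone can be too risky, and they propose aggregating the two attitudes as a direction for research. We consider the aggregated objective

$$f(\mathbf x)=\hat{\mathbf c}^T\mathbf x+\sum_{i\in[m]}\sum_{\Gamma\in[n_i]}\big(\alpha_{i\Gamma}P_{i\Gamma}(\mathbf x)+\beta_{i\Gamma}O_{i\Gamma}(\mathbf x)\big),\qquad \alpha_{i\Gamma},\beta_{i\Gamma}\ge0. \tag{1}$$

The standard exact methods enumerate one dual variable for each pessimistic budget [1]. They are polynomial when the total number of budgets is fixed; see [2,6,7] for multi-band, mixed and locally budgeted uncertainty. Likewise, concave minimization over matroids is polynomial for a fixed number of linear criteria [12]. For ordered norms one can enumerate rounded dual variables [3,5], but then the exponent of the running time depends on the accuracy. In the local model of Goerigk and Lendl [7], the spanning tree problem becomes NP-hard when the number of regions is unbounded.

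We show that, for matroids, the number of budgets need not enter the exponent. Suppose that each region has unimodal weights, as defined in Sect. 2, and that at most $q$ regions are not purely optimistic. Then (1) can be minimized within a factor $1+\epsilon$ in time $(n/\epsilon)^{O(q)}$ times a polynomial in the input size. For fixed $q$ it can also be minimized exactly in pseudopolynomial time. The number of optimistic regions is unrestricted, and so is the number of budgets in each region. A matching lower bound on the order of the exponent holds under the Exponential Time Hypothesis (ETH).

The main case is $q\ge3$. There the dual problem has unboundedly many variables and is not submodular, and we know of no earlier FPTAS or pseudopolynomial algorithm. We use standard facts on substitutes and complements [10,11] and on monotone minimizers [14]. The new step is to show that $q$ numbers determine an entire optimal dual solution, and that it can be reconstructed from them efficiently.

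## 2 Aggregating the Budgets

Let $y_{i1}(\mathbf x)\ge\dots\ge y_{in_i}(\mathbf x)$ be the numbers $\Delta_jx_j$, $j\in E_i$, in sorted order. Then $P_{i\Gamma}$ is the sum of the first $\Gamma$ of them and $O_{i\Gamma}$ is the sum of the last $\Gamma$. Hence minimizing (1) is a special case of

$$\min_{\mathbf x\in\mathbb X}\ f(\mathbf x)=\hat{\mathbf c}^T\mathbf x+\sum_{i\in[m]}\sum_{k\in[n_i]}w_{ik}\,y_{ik}(\mathbf x),\qquad w_{ik}\ge0. \tag{2}$$

Each region thus contributes an ordered weighted sum [15]. We call region $i$

- *optimistic* if $w_{i1}\le\dots\le w_{in_i}$;
- *pessimistic* if $w_{i1}\ge\dots\ge w_{in_i}$;
- *unimodal* if, for some $h\in\{0,\dots,n_i\}$, the first $h$ weights are nondecreasing and the remaining ones are nonincreasing.

Unimodal regions include the other two types. They also arise when the two attitudes are applied in succession. If the coefficients exposed to deviation are chosen optimistically, and any mixture of pessimistic budgets then acts on them, the weights are a run of zeros followed by a nonincreasing sequence.

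Consider $L$ elements with nonincreasing weights $w_1,\dots,w_L$. Number the elements so that $0=\Delta_0\le\Delta_1\le\dots\le\Delta_L$, and let $N_t(\mathbf x)=x_t+\dots+x_L$. The $k$th largest chosen deviation is the sum of $\Delta_t-\Delta_{t-1}$ over all $t$ with $N_t(\mathbf x)\ge k$. Therefore

$$\sum_{k\in[L]}w_ky_k(\mathbf x)=\sum_{t\in[L]}f_t(N_t(\mathbf x)),\qquad f_t(k)=(\Delta_t-\Delta_{t-1})(w_1+\dots+w_k). \tag{3}$$

Each $f_t$ is concave. If its increments belong to $\{0,\dots,D_t\}$, then

$$f_t(k)=\min_{\pi\in\{0,\dots,D_t\}}\big(\pi k+\psi_t(\pi)\big),\qquad\text{where } \psi_t(\pi)=\max_{l}\big(f_t(l)-\pi l\big). \tag{4}$$

Indeed, every term in the minimum is at least $f_t(k)$, with equality when $\pi$ is an increment adjacent to $k$. For fixed slopes $\pi_1,\dots,\pi_L$ the cost is linear, and element $t$ pays the *price* $\pi_1+\dots+\pi_t$.

This motivates the following abstract problem. Let $V$ consist of a root $0$ and of $q$ *legs*, where leg $i$ has nodes $(i,1),\dots,(i,L_i)$. Each node $a\ne0$ has an integer $D_a\ge0$ and a function $\psi_a:\{0,\dots,D_a\}\to\mathbb Q$. A slope vector $\pi$ defines prices $p(\pi)\in\mathbb R^V$ by $p(\pi)_0=0$ and $p(\pi)_{it}=\pi_{i1}+\dots+\pi_{it}$. The *price problem* is

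$$\min\ F(\pi)=G(p(\pi))+\sum_{a\ne0}\psi_a(\pi_a)\quad\text{s.t.}\quad\pi_a\in\{0,\dots,D_a\},\ a\neq 0. \tag{5}$$

We require that, for all $p,p'\in\mathbb R^V$ and $\lambda\in\mathbb R$,

$$G(p\vee p')+G(p\wedge p')\ge G(p)+G(p'),\qquad G(p+\lambda\mathbf 1)=G(p)+\rho\lambda. \tag{6}$$

Here $\vee$ and $\wedge$ denote the componentwise maximum and minimum. In Sect. 5, $G(p)$ will be the optimal cost at prices $p$, including all optimistic terms.

## 3 Solving the Price Problem

Let $D$ be a positive integer with $\sum_tD_{it}\le D$ for every leg $i$. We write $\mathbf 1_A$ for the characteristic vector of $A\subseteq V$. The first lemma is a standard consequence of (6).

**Lemma 1.** *If $A_1\subseteq\dots\subseteq A_s\subseteq V$, then for every $p$ the function $\xi\mapsto G(p+\sum_k\xi_k\mathbf 1_{A_k})$ is submodular on $\mathbb R^s$.*

*Proof.* On a product of chains it suffices to check submodularity for two coordinates at a time [14]. Let $A\subseteq B$ and $\alpha,\beta\ge0$. The join and meet of $p$ and $p+\alpha\mathbf 1_A-\beta\mathbf 1_{V\setminus B}$ are $p+\alpha\mathbf 1_A$ and $p-\beta\mathbf 1_{V\setminus B}$. Apply the inequality in (6) to this pair and add $\rho\beta$ to both sides. This gives

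$$G(p)+G(p+\alpha\mathbf 1_A+\beta\mathbf 1_B)\le G(p+\alpha\mathbf 1_A)+G(p+\beta\mathbf 1_B).\qquad\square$$

For a node $a=(i,t)$, define its *tail* as $T_a=\{(i,t+1),\dots,(i,L_i)\}$. Take any $p\in\mathbb R^V$, not necessarily of the form $p(\pi)$. For feasible slopes $\sigma=(\sigma_b)_{b\in T_a}$, let $p^\sigma$ agree with $p$ outside $T_a$, and put

$$p^\sigma_{i\tau}=p_a+\sigma_{i,t+1}+\dots+\sigma_{i\tau},\qquad \tau>t .$$

The *tail problem* is to minimize

$$\varphi_{a,p}(\sigma)=G(p^\sigma)+\sum_{b\in T_a}\psi_b(\sigma_b).$$

It reoptimizes the part of one leg beyond $a$ while all other prices stay fixed.

Increasing one slope raises the prices on a suffix of the leg. These suffixes are nested, so $\varphi_{a,p}$ is submodular by Lemma 1. Its minimizers therefore form a lattice, and there is a componentwise least minimizer $\sigma_a(p)$.

A submodular function on a product of chains can be minimized in time polynomial in their total length [13, Sect. 49.3]. Minimizing again with each coordinate fixed at each of its values identifies $\sigma_a(p)$. We can thus compute

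$$H_a(p)=p_a+\sum_{b\in T_a}\sigma_a(p)_b$$

in time polynomial in $|V|$ and $D$. This number is the price that the tail problem predicts for the last node of the leg. For an empty tail, $H_a(p)=p_a$.

**Lemma 2.** *If $p-p'$ attains its maximum over $V$ at a node $a\ne0$, then $\sigma_a(p)\ge\sigma_a(p')$. Consequently,*

$$H_a(p)-H_a(p')\ge p_a-p'_a .$$

*Proof.* Define $g_b=p_b-p'_b$ for $b\notin T_a$, and $g_b=p_a-p'_a$ for $b\in T_a$. Then $p^\sigma=(p')^\sigma+g$ for every $\sigma$. The vector $g$ takes its maximum value on all of $T_a$. Decomposing it into level sets gives

$$g=\lambda\mathbf 1+\sum_k\beta_k\mathbf 1_{B_k},$$

where $\beta_k>0$ and the sets $B_k$ are nested and contain $T_a$. Together with the suffixes of $T_a$, they form one chain.

Let $\sigma=\sigma_a(p)$ and $\sigma'=\sigma_a(p')$. Apply Lemma 1 to this chain, with base point $(p')^{0}$ and coefficient vectors $(\sigma,\beta)$ and $(\sigma',0)$. The functions $\psi_b$ are separable, and the term $\rho\lambda$ occurs on both sides. Hence

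$$\varphi_{a,p}(\sigma\vee\sigma')+\varphi_{a,p'}(\sigma\wedge\sigma')\le\varphi_{a,p}(\sigma)+\varphi_{a,p'}(\sigma').$$

Since $\sigma$ minimizes $\varphi_{a,p}$, the vector $\sigma\wedge\sigma'$ minimizes $\varphi_{a,p'}$. But $\sigma'$ is the least minimizer, so $\sigma'\le\sigma$. $\square$

Among the optimal solutions of (5), fix one, $\pi^*$, with the smallest sum of coordinates. Let $p^*=p(\pi^*)$, and let $z_i^*=p^*_{iL_i}$ be the price at the end of leg $i$. The next lemma says that the sign of a largest error can be detected from $z^*$ alone.

**Lemma 3 (maximum principle).** *Let $M=\|p-p^*\|_\infty>0$ and let $a$ be a node of leg $i$. If $p_a-p^*_a=M$, then $H_a(p)>z^*_i$. If $p_a-p^*_a=-M$, then $H_a(p)<z^*_i$.*

*Proof.* Fix the slopes outside $T_a$ at their values in $\pi^*$. Then $F$ differs from $\varphi_{a,p^*}$ by a constant, so the restriction of $\pi^*$ to $T_a$ minimizes $\varphi_{a,p^*}$. It is the least minimizer, since otherwise the sum of coordinates of $\pi^*$ could be decreased. Thus $H_a(p^*)=z_i^*$.

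In the first case, Lemma 2 applied to $(p,p^*)$ gives $H_a(p)\ge z_i^*+M$. In the second case, Lemma 2 applied to $(p^*,p)$ gives $H_a(p)\le z_i^*-M$. $\square$

We do not know which nodes have the largest error, and at the other nodes the test may point the wrong way. A parity argument makes these wrong answers harmless.

**Algorithm.** For each $z\in\{0,\dots,D\}^q$ do the following.

1. Set $p=0$.
2. Repeat exactly $2D$ times. Compute $H_a(p)$ for all $a\ne0$. Then, simultaneously for all nodes $a=(i,t)$, decrease $p_a$ by $\frac12$ if $H_a(p)>z_i$, and increase it by $\frac12$ otherwise.
3. If the final vector equals $p(\pi)$ for a feasible $\pi$, record $\pi$.

Return a recorded vector with the smallest value of $F$.

**Theorem 1.** *If $G$ satisfies (6), the algorithm solves (5). It uses $(D+1)^q\,\mathrm{poly}(|V|,D)$ arithmetic operations and evaluations of $G$, all evaluations being at half-integral points with coordinates $O(D)$.*

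*Proof.* The bound on the work is immediate. It remains to show that the run with $z=z^*$ ends with $p=p^*$. Put $e=2(p-p^*)$, so $e_0=0$ throughout. We claim that, when $k$ repetitions remain, every $e_a$ with $a\ne0$ is an integer satisfying

$$|e_a|\le k,\qquad e_a\equiv k\pmod 2. \tag{7}$$

This holds initially, for $k=2D$, because $p^*$ is integral and $0\le p_a^*\le D$.

Suppose that (7) holds for some $k\ge1$. One repetition changes every $e_a$, $a\neq0$, by exactly one, so the parity condition is preserved. If $|e_a|=k$, then $a$ has a largest error. By Lemma 3, $|e_a|$ drops to $k-1$. Otherwise $|e_a|\le k-2$ by parity, and afterwards $|e_a|\le k-1$ whichever direction was taken.

Thus (7) holds for $k-1$. For $k=0$ it gives $p=p^*$. $\square$

## 4 Illustrative Example

For $q\le2$ the legs form a single path. After the slopes of one leg are negated, Lemma 1 makes all of (5) submodular. The following example shows that this fails for three legs.

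Take a path of three doubled edges, so that a spanning tree selects one edge from each pair. Place the edges of the three pairs in regions $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. All nominal costs are zero, all deviations are one, and each region has one pessimistic budget $\Gamma=1$. Both edges of region $i$ then have the same price $\pi_i\in\{0,1\}$, and

$$F(\pi)=\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3+3-\pi_1-\pi_2-\pi_3 .$$

A quadratic function of binary variables is submodular only if all its products have nonpositive coefficients. Whichever variables we complement, two of them are treated alike, and their product keeps a positive coefficient.

Here $D=1$, and we may take $z^*=(1,0,0)$. The first repetition moves every price outside the root to $\frac12$, including the prices that were already correct. The second moves the prices of the three regions to $1,0,0$.

## 5 Matroid Problems with Uncertain Costs

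We return to problem (2). We first show that the exponent must depend on $q$, and then derive the algorithms.

**Theorem 2.** *Consider (2) for spanning trees of a path with doubled edges, with $q$ pessimistic regions and unit deviations. If $q$ is part of the input, the problem is strongly NP-hard. Under ETH, for no computable function $g$ can it be solved in time $g(q)\,|I|^{o(q)}$, or approximated within $1+\epsilon$ in time $g(q)(|I|/\epsilon)^{o(q)}$, where $|I|$ is the unary input size.*

*Proof.* We reduce from finding a clique of size $k$ in a graph on $[N]$. This problem is NP-hard, and under ETH it has no $g(k)N^{o(k)}$ algorithm [4].

Let $s_v=v+2Nv^2$ for $v\in[N]$. For $u\ne v$, the difference $s_u-s_v$ determines $u-v$ and $u^2-v^2$, and hence determines $(u,v)$. Put $q=k+1$ and $R=ks_N$.

For $i<j\le k$, let $h_{ij}(d)=0$ if $d=s_u-s_v$ for adjacent vertices $u,v$, and let $h_{ij}(d)=1$ otherwise. Let $h_{iq}=0$. Define $\gamma_{ij}(d)=h_{ij}(d)-d^2$ and

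$$\mu_{ij\theta}=2\gamma_{ij}(\theta)-\gamma_{ij}(\theta-1)-\gamma_{ij}(\theta+1)\in\{0,\dots,4\}.$$

For all $i<j\le q$ and all integers $|\theta|<R$, create $\mu_{ij\theta}$ pairs of parallel edges. One edge of each pair lies in region $i$ and has nominal cost $R$. The other lies in region $j$ and has nominal cost $R+\theta$. Connect all pairs in series.

If each edge of region $i$ pays an additional price $\pi_i\in\{0,\dots,R\}$, a minimum spanning tree costs

$$C(\pi)=\sum_{i<j}\sum_{|\theta|<R}\mu_{ij\theta}\big(R+\pi_j+\min\{\pi_i-\pi_j,\theta\}\big).$$

On $\{-R,\dots,R\}$, the functions $\sum_\theta\mu_{ij\theta}\min\{d,\theta\}$ and $\gamma_{ij}(d)$ have the same second differences. They therefore differ by an affine function with integer coefficients. Moreover,

$$-\sum_{i<j}(\pi_i-\pi_j)^2=\Big(\sum_i\pi_i\Big)^2-q\sum_i\pi_i^2.$$

Hence we can compute quadratic polynomials $\chi_i$ with integer coefficients such that

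$$C(\pi)+\sum_i\chi_i(\pi_i)=\Big(\sum_i\pi_i-R\Big)^2+\sum_{i<j}h_{ij}(\pi_i-\pi_j). \tag{8}$$

Let $\Pi_i=\{s_1,\dots,s_N\}$ for $i\le k$, and let $\Pi_q=\{0,\dots,R\}$. The minimum of (8) over $\prod_i\Pi_i$ is zero exactly when the graph has a clique of size $k$.

Finally, put $W_i(t)=\min_{\pi\in\Pi_i}(\pi t+\chi_i(\pi))$ and $w_{it}=W_i(t)-W_i(t-1)$. These weights are nonincreasing integers in $[0,R]$. With unit deviations, a tree using $t$ edges of region $i$ pays $W_i(t)-W_i(0)$ for that region. Interchanging the minima over trees and prices shows that the optimum of (2) equals the minimum of (8) minus $\sum_iW_i(0)$.

The unary size of the instance is polynomial in $N$. All objective values are integers not exceeding $3Rn$, so an approximation with $\epsilon=1/(3Rn+1)$ is exact. All three claims follow. $\square$

### 5.1 Assignments with Concave Costs

We handle optimistic weights by duplicating elements, which extends the arc duplication in [8]. This leads to the independent assignment problem [9].

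Let $S$ be a set of *slots* and let $A\subseteq[n]\times S$ be a set of allowed pairs with rational costs $c_{js}$. An *assignment* is a set of $\rho$ allowed pairs whose slots are distinct and whose elements form a base.

Call a set of pairs independent if its elements are distinct and independent in the given matroid. This defines a matroid $\mathcal M'$ on $A$. The requirement of distinct slots defines a partition matroid. Weighted matroid intersection therefore finds a minimum cost assignment in polynomial time, or shows that none exists [13, Ch. 41].

Suppose that $q$ disjoint ordered lists of elements, the legs, are given. Each leg element has a single allowed slot, which no other element may use. Let $N_{it}$ be the number of chosen elements in positions $t,\dots,L_i$ of leg $i$.

**Proposition 1.** *Let each $f_{it}$ be concave with increments in $\{0,\dots,D_{it}\}$, where $\sum_tD_{it}\le D$ for all $i\in[q]$. An assignment minimizing its linear cost plus $\sum_{i,t}f_{it}(N_{it})$ can be found, if one exists, in time $(D+1)^q$ times a polynomial in $D$ and the input size.*

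*Proof.* Assume that an assignment exists. Put $v(s)=(i,t)$ if $s$ is the slot of the $t$th element of leg $i$, and put $v(s)=0$ for all other slots. Let $G(p)$ be the minimum cost of an assignment under the costs $c_{js}+p_{v(s)}$.

By (4), the optimal value of our problem equals that of (5). If $\pi$ solves (5), any assignment attaining $G(p(\pi))$ is optimal. By Theorem 1, it suffices to verify (6). The equality in (6) holds because every assignment has $\rho$ pairs.

For $u\in\mathbb R^S$, let $b(u)$ be the minimum cost of a base of $\mathcal M'$ under the costs $c_{js}+u_s$. Let $r$ be the rank function of $\mathcal M'$, and let $A_\theta(u)=\{(j,s)\in A:c_{js}+u_s\le\theta\}$. For every sufficiently large $U$, the greedy algorithm gives

$$b(u)=\rho U-\int_{-\infty}^{U}r(A_\theta(u))\,d\theta .$$

We have $A_\theta(u\vee u')=A_\theta(u)\cap A_\theta(u')$ and $A_\theta(u\wedge u')=A_\theta(u)\cup A_\theta(u')$. Since $r$ is submodular, $b$ is supermodular.

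By Edmonds' matroid intersection theorem, the base polytope of $\mathcal M'$ stays integral when we require that each slot be used at most once [13, Ch. 41]. Dualizing these constraints, with multipliers $u_s-p_{v(s)}\ge0$, gives

$$G(p)=\sum_sp_{v(s)}+\max\Big\{b(u)-\sum_su_s:\ u_s\ge p_{v(s)}\text{ for all }s\Big\}.$$

If $u,u'$ are optimal for $p,p'$, then $u\vee u'$ is feasible for $p\vee p'$ and $u\wedge u'$ is feasible for $p\wedge p'$. The inequality in (6) now follows from the supermodularity of $b$. $\square$

### 5.2 An Exact Algorithm

**Theorem 3.** *Suppose that all regions are unimodal and at most $q$ of them are not optimistic. Suppose also that, in those regions, the weights and deviations are integers with $w_{ik}\Delta_j\le D$ for all $k$ and all $j\in E_i$. Then (2) can be solved in time $(n+2)^q(D+1)^q$ times a polynomial in $D$ and the input size.*

*Proof.* We construct at most $(n+2)^q$ instances of the problem in Proposition 1. Let $K$ be an upper bound on all values of $f$, for example $\sum_j\hat c_j+n\max w_{ik}\max\Delta_j$.

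For an optimistic region $i$, create one slot for each rank $k\in[n_i]$. Element $j\in E_i$ may use slot $k$ at cost $\hat c_j+w_{ik}\Delta_j$. The weights are nondecreasing, so the cheapest way to assign a given set uses the first slots, in nonincreasing order of deviations. Its cost is exactly the contribution of the region to $f$.

For each other region, choose $h$ as in the definition of unimodality. Create only the slots $1,\dots,h$, with the same costs as above. Sort the elements by nonincreasing deviation, and try each of the following options.

(a) All elements of the region may use these $h$ slots, and the region has no leg.

(b) For some $\tau\in\{h,\dots,n_i\}$, only the first $\tau$ elements may use these slots, and each unused slot is charged $K$. The remaining elements, in reverse order, form a leg. Their private slots have costs $\hat c_j$. Their concave costs are given by (3) with the weights $w_{i,h+1},w_{i,h+2},\dots$.

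The charge in (b) is linear: subtract $K$ from the costs of the pairs using those $h$ slots and add the constant $hK$. By (3), the largest increments along a leg sum to at most $w_{i,h+1}\max_{j\in E_i}\Delta_j\le D$. Proposition 1 therefore applies to every combination of options.

In every such instance, the cost of an assignment is at least the value of $f$ at its base. This is clear if a charge $K$ is paid. Otherwise, in option (b), exactly $h$ chosen elements precede the leg. The leg elements then receive their correct weights, and the first $h$ elements pay at least their correct cost. Option (a) behaves like an optimistic region.

Conversely, let $\mathbf x^*$ be optimal. In a region where it has fewer than $h$ elements, take option (a). Otherwise take option (b), with $\tau$ the position of its $h$th element, or with $\tau=0$ if $h=0$. In this instance $\mathbf x^*$ has an assignment of cost exactly $f(\mathbf x^*)$. Hence the best base found over all instances is optimal. $\square$

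The nominal costs and the data of the optimistic regions affect the running time only through their encoding length.

### 5.3 An Approximation Scheme

**Theorem 4.** *Suppose that all regions are unimodal and at most $q\ge1$ of them are not optimistic. For arbitrary nonnegative rational data and any $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximate solution of (2) can be found in time $(n/\epsilon)^{O(q)}$ times a polynomial in the input size.*

*Proof.* Use the instances from the proof of Theorem 3. Consider the one in which an optimal base $\mathbf x^*$ has an assignment of cost $f(\mathbf x^*)$.

For an element $j$ in the leg of region $i$, put $\kappa_j=w_{i,h+1}\Delta_j$. Let $B$ be the largest $\kappa_j$ among the leg elements of $\mathbf x^*$, or zero if there are none. In each leg, the largest chosen deviation receives the weight $w_{i,h+1}$. Hence $B\le f(\mathbf x^*)$. There are at most $n+1$ candidates for $B$, and we try all of them.

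Forbid all elements with $\kappa_j>B$ by removing them from their legs and deleting their slots. The assignment of $\mathbf x^*$ remains feasible. The largest increments along each leg now sum to at most $B$. If $B=0$, all concave costs vanish and the instance is solved exactly.

If $B>0$, let $\eta=\epsilon B/n^2$ and round every increment of every $f_{it}$ up to a multiple of $\eta$. Rounding preserves the order of the increments, so the functions remain concave. After all costs are divided by $\eta$, Proposition 1 applies with $D=\lceil n^2/\epsilon\rceil+n$.

Any assignment uses $\sum_{i,t}N_{it}\le n^2$ increments. Rounding thus raises its cost by an amount between $0$ and $n^2\eta=\epsilon B$. The base $\mathbf x$ found for this instance satisfies

$$f(\mathbf x)\le f(\mathbf x^*)+\epsilon B\le(1+\epsilon)f(\mathbf x^*).$$

We return the best base over all instances and all candidates for $B$. $\square$

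Theorems 3 and 4 also allow a fixed number of additional pessimistic budgets on arbitrary, possibly overlapping, sets of elements. Each such term equals $\min_\theta\big(\Gamma\theta+\sum_j\max\{\Delta_j-\theta,0\}x_j\big)$, where $\theta$ is zero or one of the deviations [1]. Enumerating $\theta$ moves the term into the nominal costs and multiplies the running time by at most $n+1$.

## 6 Conclusion

For matroid problems with unimodal weights, optimistic and pessimistic budgets can be aggregated in any number. An FPTAS and an exact pseudopolynomial algorithm exist whenever the number of regions that are not purely optimistic is fixed. Under ETH, the exponent must grow linearly with that number. Theorem 1 uses only property (6), so it applies to any efficiently computable value function with that property.

Two questions are not settled here. The first is whether, for fixed $q\ge3$, the exact problem is polynomial when all data are encoded in binary. The second is whether unimodality can be replaced by any fixed number of alternations between optimism and pessimism. Further alternations impose cardinality constraints on the legs. Under such constraints an optimal solution need not solve the tail problems, so the proof of Lemma 3 does not apply.
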